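\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\mathrm{Inf}}
\allowdisplaybreaks

\title{The Optimal Truthful Competitive Ratio\\ for Random-Order XOS Auctions with $n$ Bidders Is $\Theta(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online combinatorial auction, the items are known in advance, and each of $n$ bidders must be given a bundle when she arrives. We consider bidders with XOS valuations who arrive in random order (secretary model). Without incentives, this problem has an $e$-competitive algorithm. For unit-demand bidders, Reiffenh\"auser showed that a truthful mechanism achieves the same ratio, and asked how far this extends to combinatorial auctions.

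We show that for XOS bidders, with no restriction on the number of items, the best competitive ratio of a truthful mechanism is $\Theta(\sqrt n)$. More generally, if every item has $B\le n$ copies, it is $\Theta(1+\sqrt n/B)$. The upper bound is attained by a deterministic mechanism. The lower bound holds for all mechanisms that are truthful in expectation for each arrival order, even with unlimited computation and full access to the reported valuations. Its proof constructs valuations for which a truthful mechanism cannot reuse what it has learned from earlier bidders.
\end{abstract}

\section{Introduction}
We consider a seller who owns a set of items and meets $n$ bidders in uniformly random order. Each bidder reports a valuation for bundles of items, and the seller fixes her bundle and her payment before the next bidder appears. The goal is to maximize social welfare. Since valuations are private, reporting them honestly should be in every bidder's interest.

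For a single item this is the secretary problem, whose optimal competitive ratio is $e$~\cite{Dyn63}. Kesselheim et al.~\cite{KRTV13} obtained the same ratio for weighted bipartite matching and for combinatorial auctions. Their algorithm works for all XOS valuations (see~\cite{DKLRS24,FMMR25}), but it is not truthful. Reiffenh\"auser~\cite{Rei19} showed that truthfulness costs nothing in the matching case. Her mechanism offers the unsold items at the VCG prices induced by all earlier bidders. The analysis rests on her Independency Lemma, by which the unsold items carry no information about who has arrived. This is what allows the same earlier bidders to serve as a sample in every step.

The lemma fails once bidders receive bundles. Reiffenh\"auser suggested that a weaker form of it might still give a good truthful mechanism for combinatorial auctions, and she also proposed studying items with several copies. Feldman et al.~\cite{FMMR25} list the truthful XOS case as open.

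There is an expensive way to do without the lemma: use each sample once and then discard it. This serves $\sqrt n$ bidders, each with a fresh sample of size about $\sqrt n$, and loses a factor of order $\sqrt n$. We prove that for XOS valuations no truthful mechanism does better, up to a constant factor. Offline truthful mechanisms can be optimal, and online algorithms lose only a constant. The two requirements together cost a polynomial factor in the number of bidders.

\section{Related Work}
Known truthful mechanisms for XOS bidders in random order have ratios that depend on the number $m$ of items. Krysta and V\"ocking~\cite{KV12} achieved $O(\log m)$. The price-learning approach of Assadi and Singla~\cite{AS19} and Assadi, Kesselheim and Singla~\cite{AKS21} led to $O((\log\log m)^2)$, and Rubinstein and Singla~\cite{RS26} recently obtained $O(\log\log m)$. These works leave open whether a constant ratio is possible. Our lower bound shows that it is not. There is no conflict with their guarantees, since our instances have an enormous number of items.

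If valuations are drawn independently from known distributions, posted prices are $2$-competitive~\cite{FGL15}. A truthful ratio of $2+\varepsilon$ is possible from samples~\cite{DKLRS24,RS26}. Without truthfulness, one sample per bidder suffices for ratio $2$~\cite{CZ26}. In offline auctions, mechanisms have been separated from algorithms by limiting value queries~\cite{DV11} or communication~\cite{AKSW20}. We limit neither.

Several ideas in our lower bound come from other areas. That using a sample leaves a trace which an adversary can exploit is the basis of fingerprinting lower bounds in adaptive data analysis~\cite{HU14,SU15}. We detect such traces by listing influential coordinates, as in the decoding of long codes~\cite{KKMO07}. This lets a bidder's marginal values depend on data of other bidders, much as with private interdependent valuations~\cite{EGZ22}, although all our valuations are ordinary private ones. Our nested value levels resemble the price trees of~\cite{AS19}.

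\section{Notation and Preliminaries}
\paragraph{Problem Definition}
There are bidders $I=[n]$, with $n\ge2$, and a finite set $J$ of items. Each item can be given to at most $B$ different bidders; the standard problem has $B=1$. Bidder $i$ has an \emph{XOS} valuation $v_i:2^J\to\mathbb R_{\ge0}$, that is, a maximum of nonnegative additive functions. If a random subset of $X$ contains each item of $X$ with probability at least $p$, its expected value is therefore at least $p\,v_i(X)$.

We write $OPT$ for the optimal welfare. We write $OPT(I',J')$ for the optimal welfare of the bidders $I'$ with a \emph{single} copy of each item of $J'$. For a bundle $X$ and a nonempty set $P$ of items, let $X[P]=|X\cap P|/|P|$.

\paragraph{Online Mechanisms}
An online mechanism knows $I$, $J$ and $B$. It chooses the bundle and payment of each arriving bidder from the identities and complete reports of the bidders so far, and from its own coins. It is \emph{$c$-competitive} if, on every instance, its expected welfare under truthful reports and a uniformly random order is at least $OPT/c$.

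\paragraph{Strategic Setting}
A bidder's utility is her value minus her payment. A mechanism is \emph{truthful in expectation} if, for every arrival order and all reports of the others, a truthful report maximizes her expected utility over all of the mechanism's coins. This class contains the deterministic truthful mechanisms and all distributions over them.

\section{Our Results}
We determine the optimal ratio up to an absolute constant factor, for every number of bidders and copies.

\begin{theorem}\label{thm:main}
Consider $n$ XOS bidders in random order, arbitrarily many items, and $B\le n$ copies of each item. The optimal competitive ratio is $\Theta(1+\sqrt n/B)$, both for deterministic truthful mechanisms and for mechanisms that are truthful in expectation. For $B=1$ it lies between $(1-o(1))\sqrt{n/8}$ and $2\sqrt n$.
\end{theorem}

In particular, a constant ratio for arbitrarily many items requires $\Omega(\sqrt n)$ copies. The upper bound is proved in the next section. The rest of the paper proves the lower bound, in the following stronger form.

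\begin{theorem}\label{thm:lower}
For every $n\ge2$ there are a finite item set and a distribution over profiles of $n$ XOS valuations with the following properties. Every profile has $OPT(I,J)\ge n$. For every $B$ and every fixed arrival order, every online mechanism that is truthful in expectation has expected welfare at most $B(\sqrt{8n}+O(1))$.
\end{theorem}

Averaging over the order yields a single profile on which the mechanism has ratio at least $n/(B(\sqrt{8n}+O(1)))$, as needed for Theorem~\ref{thm:main}.

\section{The Mechanism}
We use the assignment rule of~\cite{Rei19}, but restart it with a new sample in every phase. Let $h=\lfloor\min\{\sqrt n,n/B\}\rfloor$ and $s=\lceil B/2\rceil$. There are $\lceil h/2\rceil$ phases, each of the following form.

\begin{enumerate}
\item Let $J'$ be the set of items with at least $s$ copies left.
\item Observe the next $h-1$ bidders, call their set $H$, and give them nothing.
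\item The next $s$ bidders are \emph{buyers}. Give each buyer $i$ her bundle $X$ in an allocation attaining $OPT(H\cup\{i\},J')$, and charge her $OPT(H,J')-OPT(H,J'\setminus X)$.
\end{enumerate}
Ties are broken by a fixed rule that ignores the arrival order. Bidders after the last phase receive nothing.

\paragraph{Feasibility and Truthfulness}
A phase uses at most $s$ copies of each item of $J'$, so the allocation is feasible. The phases need $\lceil h/2\rceil(h-1+s)$ bidders. This is clearly at most $n$ if $h=1$ or $B\le2$, and otherwise it is at most $h^2/2+hB/2\le n$. A buyer's prices do not depend on her report, and her bundle maximizes reported value minus price. Hence the mechanism is truthful.

\begin{lemma}\label{lem:upper}
The mechanism is $32\max\{1,\sqrt n/B\}$-competitive. For $B=1$, running it for $h$ phases gives ratio at most $2\sqrt n$.
\end{lemma}
\begin{proof}
Call $H\cup\{i\}$ the \emph{group} of buyer $i$. Fix a buyer position in phase $p$ and let $G$ be its group, a uniformly random set of $h$ bidders. Take an allocation attaining $OPT$, and give each item to a random one of its holders in $G$. Given that one holder is in $G$, the expected number of further holders in $G$ is at most $(h-1)(B-1)/(n-1)\le1$. By Jensen's inequality she keeps the item with probability at least $1/2$. Thus
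\[\E[OPT(G,J)]\ge \frac{h}{2n}\,OPT .\]

Now condition on $G$. An earlier buyer is uniformly distributed in her own group, even given that group and everything before her phase. So she receives any fixed item with probability at most $1/h$. An item leaves $J'$ only after at least $B-s+1\ge s$ sales. By Markov's inequality, it is missing in phase $p$ with probability at most $(p-1)/h\le1/2$. This gives $\E[OPT(G,J')]\ge\frac{h}{4n}OPT$.

Given $G$ and $J'$, our buyer is uniform in $G$, so her expected value is at least $OPT/(4n)$. There are at least $hB/4$ buyers, and the first claim follows.

For $B=1$, the $h$ phases need $h^2\le n$ bidders, and $\E[OPT(G,J)]\ge \frac hn OPT$. The expected welfare is at least $\sum_{p=1}^h(1-\frac{p-1}h)\frac{OPT}{n}=\frac{h+1}{2n}OPT$.
\end{proof}

\section{The Hard Instances and Their Secrecy Property}
Every bidder will have \emph{private} items of total value $1$, and these account for almost all welfare. She also has tables of tiny \emph{bonuses} on other items. Which bonuses count depends on statistics of the bundle she receives. Most table cells are random decoys. The meaningful cells sit at positions given by passwords of other bidders, and a bundle that depends on another bidder's data unlocks that bidder's password.

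\subsection{Assumptions and Definitions}
Fix
\[\lambda=1/\lceil\sqrt{2n}\rceil,\qquad \varepsilon=n^{-3},\qquad D=n^3,\qquad \rho=2n^2 .\]
Let $\Pi$ be the set of arrival orders, where $\pi(i)$ is the position of bidder $i$. On the alphabet $\Sigma=\{0,1\}\cup\Pi$, define the distribution $\mu$ by
\[\mu(1)=\lambda,\qquad \mu(\pi)=\varepsilon/n!\ \ (\pi\in\Pi),\qquad \mu(0)=1-\lambda-\varepsilon .\]
We also write $\mu$ for its products.

Throughout, $C$ denotes a quantity that depends only on $n$ and may change from line to line. In contrast, $O(\cdot)$ hides only absolute constants. The integer $K_0$ is chosen so large that every term $C/K_0$ below is at most $n^{-3}$.

\paragraph{Segments, Passwords and Names}
The items are divided into $\rho$ consecutive \emph{blocks}, and each block into $\rho$ consecutive \emph{segments}. Segment $q$ has integer parameters $K_q\ge K_0$ and $Q_q$, fixed below. For each segment $q$, each bidder $l$ has two passwords $\alpha_l^q,\beta_l^q\in[Q_q]$. All passwords are uniform and independent.

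The \emph{name} $\sigma_l^q$ of bidder $l$ in segment $q$ is the tuple consisting of
\begin{itemize}
\item $\beta_l^{q'}$ for all later segments $q'$ of the same block, and
\item $\alpha_l^{q'}$ for all segments $q'$ of later blocks.
\end{itemize}
Let $N_q$ be the set of possible names. We now describe a single segment and drop the index $q$.

\paragraph{Grades}
A \emph{grade} is a sequence $x\in[D]^{2n}$, and $x_{\le d}$ is its prefix of length $d$. Number all nonempty prefixes $1,2,\dots$ in lexicographic order, with each prefix before its extensions. If $x_{\le d}$ has number $\ell$, put $\omega(x_{\le d})=K^{(n+1)\ell}$. Let $V(x)=K^n\omega(x)$ and $V_{\max}=\max_xV(x)$. Then
\begin{align}
K^{n-1}\omega(x_{\le d})&\le V(x)/K &&\text{for all }d,\label{eq:below}\\
V(x')&\le\omega(x_{\le d})/K &&\text{if }x'_{\le d}=(x_1,\dots,x_{d-1},x_d-1).\label{eq:above}
\end{align}

\paragraph{Labels and Addresses}
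A \emph{label} is an array $w:I\times N\to\Sigma$. Its \emph{pattern} is the vector $(w(l,\sigma_l))_{l\in I}\in\Sigma^n$ of its entries at the true names. Let $\mathcal L$ be a multiset of at least $K^2$ labels in which $w$ has relative frequency $\mu(w)$. Repeated labels count as different elements of $\mathcal L$. A \emph{pointer} is an element of $\mathcal P=\mathcal L\times[D]^{2n}$.

\begin{Definition}
An \emph{address} is a tuple $(\text{role},x,\text{index},w,p_n,\dots,p_0)$ with a grade $x$, a label $w\in\mathcal L$ and pointers $p_n,\dots,p_0$. The role is ``private to $i$'' or ``probe of $i$'' for some $i\in I$, or ``common''. The index ranges over $[V_{\max}/V(x)]$ for private roles and equals $1$ otherwise.
\end{Definition}

The segment has one item per address. Addresses are assigned to its items by a uniformly random bijection, independent of the passwords and of the other segments. The pattern of an item is the pattern of its label $w$. Put
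\[\eta=\big(\rho^2D^{2n}V_{\max}|\mathcal L||\mathcal P|^{n+1}\big)^{-1},\]
and let the \emph{worth} of an item $j$ of grade $x$ be $\nu(j)=\eta V(x)$. The private items of each bidder have total worth $1/\rho^2$ in the segment. Every other role has at most this total worth.

The \emph{base value} $b_i(j)$ is $\nu(j)$ if $j$ is private to $i$, $\eta$ if $j$ is a probe of $i$, and $2\eta$ otherwise. We extend $\nu$ and $b_i$ additively to sets.

\begin{Definition}
The \emph{class} $\Gamma_i(x,w)$ consists of all items private to $i$ that have grade $x$ and whose label equals $w$ as an array. For $0\le d\le n$, a \emph{$d$-packet} is a maximal set of items whose addresses differ only in $p_{d-1},\dots,p_0$.
\end{Definition}

So a $0$-packet is one item. For $d\ge1$, a $d$-packet consists of one $(d-1)$-packet for each value of $p_{d-1}$.

\paragraph{Bonuses}
There are two kinds of bonuses, which we call claims and relays.

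\begin{Definition}
Let $i\in I$ and $S\subseteq I\setminus\{i\}$. Let $P$ be a $d$-packet with grade $x$, pattern $z$ and pointer $p_d=(u,x^*)$, and let $c$ be the pattern of $u$. We call $P$ \emph{eligible} for $(i,S)$ if
\[z_i=1,\qquad d=1+|\{l\in S:z_l=1\}|,\qquad x_d\ge2,\]
and every $l\in S$ has $z_l=1$ or $c_l=1$. Its \emph{companion} is then $\Gamma_P=\Gamma_i(x',w')$, where
\[x'=(x_1,\dots,x_{d-1},x_d-1,x^*_{d+1},\dots,x^*_{2n})\]
and $w'$ arises from $u$ by writing $z_l$ into entry $(l,\sigma_l)$ for all $l\in S$. The \emph{claim} of $i$ with key set $S$ is
\[a_{i,S}(X)=\sum_{P\text{ eligible}}\eta\,\omega(x_{\le d})K^{|S|}\cdot|P|\cdot\min\{X[P],X[\Gamma_P]\}.\]
\end{Definition}

We call $\eta\,\omega(x_{\le d})K^{|S|}$ the \emph{weight} of the items of $P$ in this claim. An item lies in at most one eligible packet, because its pattern and $S$ determine $d$.

\begin{Definition}
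For $k\ne i$, the \emph{relay} $r_{i,k}$ of $i$ with key set $\{k\}$ is the following additive function. An item with grade $x$ and pattern $z$ has weight $\eta\,\omega(x_{\le n+\pi(i)})$ if $z_k$ is an order $\pi\in\Pi$, and weight $0$ otherwise.
\end{Definition}

By~\eqref{eq:below}, the weight of an item $j$ in any bonus is at most $\nu(j)/K$. A bonus of $i$ with key set $S$ is determined by the segment's addresses and the names of the bidders in $S\cup\{i\}$. Let $\mathcal E$ be the finite set of all functions that occur as a bonus in the segment, for some assignment of addresses and some names.

\paragraph{Tables}
Bidder $i$ has a table for each of her bonuses. For key set $S$, the cells are indexed by $[Q]^S$. We first fill all cells with independent uniform elements of $\mathcal E$, the \emph{decoys}. We then \emph{plant} the bonus by overwriting one cell. For $a_{i,S}$ this is the cell $(\alpha_l)_{l\in S}$, and for $r_{i,k}$ it is the cell $\beta_k$.

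\paragraph{Gates}
For bidder $i$ and a bundle $X$, we define two functions in each segment:
\begin{itemize}
\item $f(w)$ is the average of $X[\Gamma_i(x,w)]$ over all grades $x$.
\item $g(w,u_1,\dots,u_n)$ is the fraction that $X$ contains of those probes of $i$ that have label $w$ and whose pointers $p_1,\dots,p_n$ carry the labels $u_1,\dots,u_n$.
\end{itemize}
We regard $g$ as a function of a single array $I\times N\to\Sigma^{n+1}$. Arrays always carry the product measure $\mu$.

\begin{Definition}
Let $\varphi$ be a function of an array $w$ on $I\times N$. For $s\in N^n$, put
\[\varphi_s(z)=\E[\varphi(w)\mid w(l,s_l)=z_l\text{ for all }l\in I].\]
The \emph{influence} $\Inf_{l,\xi}(\varphi)$ of $(l,\xi)\in I\times N$ is the maximum of $|\varphi_s(z)-\varphi_s(z')|$ over all $s$ with $s_l=\xi$ and all $z,z'$ that differ only in coordinate $l$. The \emph{signal} of $(l,\xi)$ in $\varphi$ is $\min\{1,(\Inf_{l,\xi}(\varphi)/\varepsilon-1)^+\}$.
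\end{Definition}

Each cell of a table of $i$ in segment $q$ has a \emph{gate} $\theta(X)\in[0,1]$.
\begin{itemize}
\item For a claim cell $(\kappa_l)_{l\in S}$, the gate is a product with one factor for each $l\in S$. The factor is the largest signal of $(l,\xi)$ in $f$, over all segments of earlier blocks and all names $\xi$ whose component for $q$ is $\kappa_l$.
\item For the cell $\kappa$ of the relay table with key set $\{k\}$, the gate is the largest signal of $(k,\xi)$ in $g$, over all earlier segments of the same block and all names $\xi$ whose component for $q$ is $\kappa$.
\end{itemize}
Empty maxima are $0$ and empty products are $1$. The gates of a segment depend only on items of earlier segments.

Finally, writing $e$ for the content of a cell and $\theta$ for its gate, we set
\begin{equation}\label{eq:val}
v_i(X)=\frac{\one\{X\ne\emptyset\}}n+b_i(X)+\sum_{\text{cells of }i}\theta(X)\,e(X).
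\end{equation}

\paragraph{Choice of Parameters}
We require
\begin{align}
K_{q'}&\ge K_q\,V_{\max}^{(q)} &&\text{if $q'$ comes after $q$ in the same block},\label{eq:P1}\\
K_{q'}&\ge1/\eta_q &&\text{if $q'$ lies in an earlier block than $q$},\label{eq:P2}\\
Q_q&\ge2nK_0^2\,|\mathcal E_q|^{n2^n} &&\text{for all $q$}.\label{eq:P3}
\end{align}
To meet these conditions, treat the blocks from last to first. Within a block, first choose the $K_q$ from its first segment to its last. This is possible because $V_{\max}^{(q)}$ depends only on $n$ and $K_q$. Then go through its segments from last to first. The set $N_q$ depends only on the $Q_{q'}$ of later segments. Together with $K_q$ it lets us fix the items, $\eta_q$ and $\mathcal E_q$, after which we choose $Q_q$.

\subsection{The Valuations Are XOS}
The next two lemmas hold for arbitrary table contents from the sets $\mathcal E_q$.

\begin{lemma}\label{lem:slopes}
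Fix a bidder $i$.
\begin{enumerate}
\item[(a)] Adding or removing an item $j$ of segment $q$ changes a claim of $i$ through the companion fractions $X[\Gamma_P]$ by at most $Cb_i(j)/K_q$.
\item[(b)] Every $e\in\mathcal E_q$ is monotone and has $e(\emptyset)=0$. The largest marginal values of the items under $e$ sum to at most $C/K_q$.
\item[(c)] For every bundle, at most $C$ cells of $i$ have a positive gate. For each gate, the largest changes that the individual items can cause sum to at most $C$.
\item[(d)] Adding or removing an item $j$ changes~\eqref{eq:val} through the gates by at most $Cb_i(j)/K_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Only items private to $i$ matter, so let $j\in\Gamma=\Gamma_i(x',w')$. The change is at most $1/|\Gamma|$ times the total weight of all items in packets with companion $\Gamma$. For such an item, the label in $p_d$ agrees with $w'$ outside at most $n$ fixed entries. With the rest of the address fixed, this holds for at most a $C\mu(w')$ fraction of the values of $p_d$. Weights are at most $1/K$ times worth, so the total weight is at most $C\mu(w')/K$. On the other hand, $|\Gamma|\,\nu(j)=\nu(\Gamma)=\mu(w')/(\rho^2D^{2n})$. Hence the change is at most $C\nu(j)/K$.

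(b) Monotonicity and $e(\emptyset)=0$ are clear. Under the addresses that define $e$, the marginal value of $j$ is at most its weight plus the amount in (a). This is at most $C\nu(j)/K$, and the worths sum to at most $C$.

(c) Let $\varphi\in\{f,g\}$. A difference $\varphi_s(z)-\varphi_s(z')$ in the definition of $\Inf_{l,\xi}$ equals $\E[\varphi\chi]$ for
\[\chi(w)=\Big(\frac{\one\{w(l,\xi)=z_l\}}{\mu(z_l)}-\frac{\one\{w(l,\xi)=z'_l\}}{\mu(z'_l)}\Big)\prod_{l'\ne l}\frac{\one\{w(l',s_{l'})=z_{l'}\}}{\mu(z_{l'})} .\]
Note that $|\chi|\le C$. For fixed $l$, two such functions with different $\xi$ are orthogonal, since each has mean zero in an entry on which the other does not depend. As $0\le\varphi\le1$, Bessel's inequality shows that at most $C$ names $\xi$ have influence above $\varepsilon$. The numbers of segments and tables depend only on $n$, so at most $C$ gates are positive.

An item private to $i$ changes $f$ by $\rho^2\nu(j)$ in $L_1$-norm. A probe of $i$ changes $g$ by $\rho^2V_{\max}\eta$. Since $|\chi|\le C$, every gate changes by at most $C$ times these amounts. Each of the two amounts sums to $1$ over the relevant items of the segment, and no other item affects a gate of $i$.

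(d) By (c), at most $C$ gates change. By (b), the content of a cell in segment $q'$ is at most $C/K_{q'}$. For a private item the change is thus at most $C\nu(j)/K_0$. A probe in segment $q$ affects only later segments $q'$ of the same block. By~\eqref{eq:P1}, each cell there changes by at most $CV_{\max}^{(q)}\eta_q/K_{q'}\le C\eta_q/K_0$.
\end{proof}

\begin{lemma}\label{lem:xos}
Each $v_i$ is XOS, and the private items of $i$ have value at least $1$ to her. Moreover,
\begin{equation}\label{eq:share}
v_i(X)\le\frac2n+\frac1{\rho^2}\sum_q y^q ,
\end{equation}
where the \emph{share} $y^q\in[0,1]$ is the mean of $f$ in segment $q$.
\end{lemma}
\begin{proof}
The private items of $i$ in $X$ have base value exactly $\rho^{-2}\sum_qy^q$. All other base values sum to at most $C/K_0$. By Lemma~\ref{lem:slopes}(b) and (c), so do the cells. This proves both value bounds. Parts (b) and (d) show that $v_i$ is monotone.

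Fix $X\ne\emptyset$ and let $\emptyset\ne Y\subseteq X$. A cell with $\theta(X)=0$ contributes at most $0$ to $v_i(X)-v_i(Y)$. Each of the at most $C$ other cells contributes at most
\[e(X)-e(Y)+|\theta(X)-\theta(Y)|\,e(J).\]
By (b) and (c), there is therefore a nonnegative additive function $\psi$, depending only on $X$, with $\psi(J)\le C/K_0\le1/n$ and
\[v_i(X)-v_i(Y)\le(b_i+\psi)(X\setminus Y).\]
Since $(b_i+\psi)(X)\le v_i(X)$, we can raise the weights $b_i+\psi$ on $X$ until they sum to $v_i(X)$. Put weight $0$ outside $X$. The resulting additive function equals $v_i$ on $X$. It is at most $v_i$ on all subsets of $X$ by the last inequality, and hence everywhere by monotonicity. So $v_i$ is XOS.
\end{proof}

The private items of different bidders are disjoint, so $OPT(I,J)\ge n$.

\subsection{The Secrecy Lemma}
The construction is symmetric in the bidders. We may therefore assume from now on that they arrive in the order $\mathrm{id}$, that is, $1,\dots,n$. Fix a bidder $t$ and a segment $q$. We show that earlier bidders reveal almost nothing about the claims in $q$ whose key set contains a bidder $l\ge t$.

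\begin{Definition}
The \emph{record} of an instance consists of
\begin{itemize}
\item all assignments of addresses;
\item all passwords and tables of the bidders $1,\dots,t-1$;
\item the tables of bidder $t$ in the block of $q$ and in later blocks;
\item all passwords for these blocks, except $\alpha_l^q$ for $l\ge t$.
\end{itemize}
The \emph{censored record} is generated in the same way, except that nothing is planted in certain tables. These are the tables with key set $S\not\subseteq[t-1]$ that either lie in a block before that of $q$ or are claim tables of segment $q$.
\end{Definition}

\begin{lemma}\label{lem:secrecy}
Given the names $\sigma^q=(\sigma_l^q)_{l\in I}$, the record and the censored record have total variation distance at most $\rho^2/K_0$.
\end{lemma}
\begin{proof}
We censor the affected segments $q'$ one at a time, from first to last. If $q'$ lies in an earlier block, call $\alpha_l^{q'}$ and $\beta_l^{q'}$ for $l\ge t$ the \emph{hidden} passwords. If $q'=q$, call only $\alpha_l^q$ for $l\ge t$ hidden.

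The hidden passwords are not listed in the record and are not part of $\sigma^q$. They occur in names only for bidders $l\ge t$, and only in segments that precede $q'$ and lie in blocks before that of $q$. A bonus depending on such a name either belongs to $l$, so that it is not in the record, or has $l$ in its key set, so that it is already censored. Hence the hidden passwords affect the current record only through the planting positions in the tables we are about to censor.

Condition on everything except the hidden passwords and the decoys of these tables. There are at most $n2^n$ such tables, and each planting position involves a hidden password. For a value $\kappa$ of the hidden passwords, the planted tables have the following density with respect to uniform tables:
\[L_\kappa=\prod_{\text{tables}}|\mathcal E_{q'}|\cdot\one\{\text{the cell selected by $\kappa$ contains the table's bonus}\}.\]
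If $\kappa$ and $\kappa'$ differ in every password, they select different cells in every table, and $\E[L_\kappa L_{\kappa'}]=1$. For independent uniform $\kappa,\kappa'$ this fails with probability at most $2n/Q_{q'}$. In all cases $\E[L_\kappa L_{\kappa'}]\le|\mathcal E_{q'}|^{n2^n}$. By~\eqref{eq:P3}, the average of $L_\kappa$ over $\kappa$ has variance at most $K_0^{-2}$. So each step changes the distribution by at most $1/K_0$ in total variation.
\end{proof}

\section{Implications and Proof Outline}
Fix a mechanism that is truthful in expectation, and let $X_t$ be the bundle of bidder $t$. We use truthfulness only through the following fact, a distributional form of cyclic monotonicity~\cite{Roc87}.

\begin{lemma}\label{lem:swap}
Let $(v_1,\dots,v_{t-1},v)$ and $(v_1,\dots,v_{t-1},v')$ be jointly defined random tuples of XOS valuations with the same finitely supported distribution. Let $X$ be the bundle of bidder $t$ when the first tuple is reported. Then $\E[v'(X)-v(X)]\le0$.
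\end{lemma}
\begin{proof}
Let $p$ be her payment under the first tuple. Let $X'$ and $p'$ be her bundle and payment under the second. Truthfulness gives $\E[v'(X)-p]\le\E[v'(X')-p']$. By equality in distribution, the right side is $\E[v(X)-p]$.
\end{proof}

We obtain such tuples from \emph{exchanges}. An exchange swaps the addresses of disjoint pairs of items in segment $q$, where the pairs are specified by their addresses. It keeps all passwords and decoys, and recomputes everything else. As addresses are assigned uniformly, this preserves the distribution of the instance and that of the censored record. This remains true if the pairs are chosen as a function of $\sigma^q$.

In the base values, gates and planted bonuses, an exchange acts like swapping the paired items in the bundle. Lemma~\ref{lem:slopes}(a) and (d) thus give the following bound.
\begin{quote}
$(*)$ An exchange that moves the items $Z$ changes $v_t(X)$ by at most $Cb_t(Z)$ through base values, gates and companion fractions together. Any further change comes from the weights of the items of $Z$ in the planted bonuses of segment $q$.
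\end{quote}

Next we record which earlier bidders are visible in $X_t$. With $f$ and $g$ taken for bidder $t$, bundle $X_t$ and segment $q$, let
\[U_t^q=\{l<t:\Inf_{l,\sigma_l^q}(f)\ge2\varepsilon\},\qquad W_t^q=\{l<t:\Inf_{l,\sigma_l^q}(g)\ge2\varepsilon\}.\]
Let $\bar U_t^q$ be the union of $U_t^{q'}$ over all segments of earlier blocks. Let $\bar W_t^q$ be the union of $W_t^{q'}$ over the earlier segments of the same block. By construction, the planted claim $a_{t,S}$ has gate $1$ if $S\subseteq\bar U_t^q$. The planted relay $r_{t,k}$ has gate $1$ if $k\in\bar W_t^q$.

The proof weighs two constraints against each other. First, claims make a bidder with share $y$ take about a $\lambda y$ fraction of the common items. The mechanism can prevent this only by making her probes depend on about $1/\lambda$ bidders outside $\bar U_t^q$. These play the role of a fresh sample. Second, relays ensure that any one bidder can be in the fresh sample only for bidders of total share about $B$. So the bidders with a small fresh sample have total share $O(B/\lambda)$, and the others have total share $O(Bn\lambda)$. Our choice of $\lambda$ balances the two terms.

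\section{Proof of the Main Theorem}
Until the last step we fix a segment $q$, drop it from the notation, and condition on its names $\sigma$. Let $y_t$ be the share of bidder $t$ in this segment. Let $R_t$ be the set of her probes and $R_0$ the set of common items.

\subsection{Claims Force Sales}
\begin{lemma}\label{lem:common}
$\E[X_t[R_t]]\le\E[X_t[R_0]]+C/K_0$.
\end{lemma}
\begin{proof}
Exchange $R_t$ and $R_0$, changing only the role in each address. All bonuses stay the same, and so do the valuations of the earlier bidders. For bidder $t$, base values rise by $\eta$ on $R_t$ and fall by $\eta$ on $R_0$. With Lemma~\ref{lem:slopes}(d),
\[v'(X)-v(X)\ge\eta|R_0|\,\big(X[R_t]-X[R_0]-C/K_0\big).\]
Now apply Lemma~\ref{lem:swap}.
\end{proof}

The next lemma is the key step. The positive part in it is inside the expectation. A mechanism therefore cannot withhold a packet in some outcomes of a lottery and make up for it in others.

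\begin{lemma}\label{lem:claim}
Let $P\subseteq R_t$ be a $d$-packet with grade $x$ and pattern $z$, and let $c$ be the pattern of the label in its pointer $p_d$. Suppose that
\[z,c\in\{0,1\}^n,\qquad z_t=1,\qquad d=1+\sum_{l<t}z_l,\qquad x_d\ge2 .\]
Let $S=\{l<t:z_l=1\text{ or }c_l=1\}$, and let $\Gamma$ be the companion of $P$ in $a_{t,S}$. Then
\[\E\big[\one\{S\subseteq\bar U_t\}\,(X_t[\Gamma]-X_t[P])^+\big]\le C/K_0 .\]
\end{lemma}
\begin{proof}
We work in a modified experiment. Draw the censored record for $t$ and $q$. Then draw the missing tables of bidder $t$, those in earlier blocks, from their conditional distribution given this record in the true experiment. If the record has probability zero there, use any fixed tables. By Lemma~\ref{lem:secrecy}, this changes the expectation in question by at most $C/K_0$.

Write $\Gamma=\Gamma_t(x',w')$. By the choice of $S$, the pattern of $w'$ is
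\begin{equation}\label{eq:pattern}
(z_1,\dots,z_{t-1},c_t,\dots,c_n).
\end{equation}
For each $p\in\mathcal P$, choose independently and uniformly a $(d-1)$-packet in $\Gamma$ with $p_{d-1}=p$. Let $P'$ be the union of these packets. Exchange $P$ with $P'$, pairing items that agree in $p_{d-1},\dots,p_0$, and redraw the missing tables of bidder $t$. For each choice of $P'$, this preserves the distribution of the experiment.

\emph{The earlier valuations do not change.} No moved item is private to an earlier bidder or is her probe. So her base values, gates and classes are unchanged. The relays are unchanged because no moved item has an order in its pattern.

It remains to consider a claim $a_{i,S'}$ with $i<t$ that is planted, so that $S'\subseteq[t-1]$. All moved items have the pattern $z$ on $[t-1]$, which contains $d-1$ ones. An eligible packet that meets $P\cup P'$ is therefore a $d'$-packet with $d'\le d-1$. The exchange swaps it with a $d'$-packet that has the same pointer $p_{d'}$, the same prefix $x_{\le d'}$ and the same pattern on $[t-1]$. That packet is also eligible, with the same weight and companion. So the terms of $a_{i,S'}$ are only permuted.

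\emph{One term dominates the change for bidder $t$.} Let $\gamma=\eta\,\omega(x_{\le d})K^{|S|}$ be the weight of $P$ in $a_{t,S}$. By~\eqref{eq:above}, $\eta V(x')\le\gamma/K$. We bound all other changes by $C\gamma|P|/K$.
\begin{itemize}
\item The moved items have base value at most $\gamma/K$. This bounds the changes covered by $(*)$.
\item By~\eqref{eq:below}, items of $P'$ have weight at most $\gamma/K$ in every bonus.
\item Consider another planted claim $a_{t,S'}$, so that $S'\subseteq[t-1]$ and $S'\ne S$. An eligible packet meeting $P$ is either $P$ itself or a $d'$-packet with $d'<d$. In the first case $S'\subsetneq S$. In the second case $x_{\le d'}$ is a prefix of $x'$, and~\eqref{eq:below} applies. Either way the weight is at most $\gamma/K$.
\item By~\eqref{eq:P2} and Lemma~\ref{lem:slopes}, the tables of earlier blocks contribute at most $C\eta\le C\gamma/K$ to either valuation.
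\end{itemize}
Let $\theta$ be the gate of the planted claim $a_{t,S}$. For every bundle $X$ we obtain
\begin{align*}
\frac{v'(X)-v(X)}{\gamma|P|}&\ge\theta(X)\big(\min\{X[P'],X[\Gamma]\}-\min\{X[P],X[\Gamma]\}\big)-\frac CK\\
&\ge\theta(X)\,(X[\Gamma]-X[P])^+-\big|X[P']-X[\Gamma]\big|-\frac CK .
\end{align*}
By Lemma~\ref{lem:swap}, the left side has expectation at most $0$ at $X=X_t$.

The choice of $P'$ is independent of $X_t$ and of the assignment of addresses. Given these, $X_t[P']$ is an average of $|\mathcal P|\ge K^2$ independent variables in $[0,1]$, and its mean is $X_t[\Gamma]$. Hence $\E|X_t[P']-X_t[\Gamma]|\le1/K$. Finally, $\theta(X_t)=1$ whenever $S\subseteq\bar U_t$.
\end{proof}

Call the segment \emph{calm} for $t$ if $U_t\subseteq\bar U_t$ and $W_t\subseteq\bar W_t$. Let $\hat y_t=y_t$ if it is calm, and $\hat y_t=0$ otherwise. The \emph{fresh sample} of bidder $t$ is $F_t=W_t\setminus\bar U_t$.

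\begin{lemma}\label{lem:sales}
$\displaystyle\lambda\sum_t\E\big[\hat y_t\,(1-2(\lambda+\varepsilon)|F_t|)\big]\le B+O(1/n)$.
\end{lemma}
\begin{proof}
Fix $t$. For $z,c\in\{0,1\}^n$ with $z_t=1$, let $d=1+\sum_{l<t}z_l$. Average the random variable of Lemma~\ref{lem:claim} over all $d$-packets in $R_t$ with these two patterns, counting $0$ if $x_d=1$. Let $\Delta_t$ be the sum of these averages over all such $z,c$. Then $\E[\Delta_t]\le C/K_0$.

Now fix an outcome in which the segment is calm for $t$. Let $g^d(z,c)$ be the fraction that $X_t$ contains of the items in $R_t$ that have pattern $z$ and whose pointer $p_d$ has a label with pattern $c$. This is an average of values of $g_\sigma$. So for $l\in[t-1]\setminus W_t$, changing $(z_l,c_l)$ changes $g^d(z,c)$ by at most $2\varepsilon$.

Draw $z,c\in\Sigma^n$ independently from $\mu$, and put $d=1+|\{l\in\bar U_t:z_l=1\}|$. Since $d$ depends only on $z$, we have $X_t[R_t]=\E_{z,c}[g^d(z,c)]$. Obtain $\tilde z,\tilde c$ by setting all coordinates in $[t-1]\setminus(\bar U_t\cup W_t)$ to $0$. Then
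\[X_t[R_t]\ge\E_{z,c}[g^d(\tilde z,\tilde c)]-2n\varepsilon .\]

Let $\mathcal G$ be the event that $z_t=1$ and $z_l=c_l=0$ for all $l\in F_t$. Suppose that $\mathcal G$ holds and that $z,c\in\{0,1\}^n$. The latter condition fails with probability at most $2n\varepsilon$. Then $\tilde z$ and $\tilde c$ vanish on $[t-1]\setminus\bar U_t$. So they satisfy the pattern conditions of Lemma~\ref{lem:claim} for this $d$, with $S\subseteq\bar U_t$.

By~\eqref{eq:pattern}, the companions of the corresponding packets all have the same pattern $\hat z$. It equals $z$ on $\bar U_t$, equals $0$ on the rest of $[t-1]$, and equals $c$ on $\{t,\dots,n\}$. For a uniformly random such packet with $x_d\ge2$, the companion's label has distribution $\mu$ conditioned on the pattern $\hat z$. Its grade $x'$ is independent of the label and uniform subject to $x'_d\ne D$. Therefore
\[g^d(\tilde z,\tilde c)\ge f_\sigma(\hat z)-1/D-\Delta_t .\]

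The vector $\hat z$ is independent of $\mathcal G$, and
\[\Pr[\mathcal G]=\lambda(1-\lambda-\varepsilon)^{2|F_t|}\ge\lambda\big(1-2(\lambda+\varepsilon)|F_t|\big).\]
Since $U_t\subseteq\bar U_t$, the coordinates set to $0$ in $\hat z$ have influence below $2\varepsilon$ on $f$. So $\E[f_\sigma(\hat z)]\ge y_t-2n\varepsilon$. Combining these bounds gives
\[X_t[R_t]\ge\lambda\hat y_t\big(1-2(\lambda+\varepsilon)|F_t|\big)-O(n^{-2})-\Delta_t .\]
This also holds, trivially, if the segment is not calm. Take expectations, apply Lemma~\ref{lem:common}, and sum over $t$. The claim follows because feasibility gives $\sum_tX_t[R_0]\le B$.
\end{proof}

\subsection{Relays Use Up the Sample}
\begin{lemma}\label{lem:relay}
For every bidder $k$, we have $\displaystyle\sum_t\E\big[y_t\,\one\{k\in\bar W_t\setminus U_t\}\big]\le B+O(1/n)$.
\end{lemma}
\begin{proof}
Only bidders $t>k$ contribute, so fix one. Let $w$ be a label whose pattern $z$ has $z_k=\mathrm{id}$ and $z_l\in\{0,1\}$ for $l\ne k$. Let $x$ be a grade with $x_{n+t}\ge2$, and obtain $x'$ by lowering this digit by one. Let $Y$ be the set of common items with grade $x$ and label $w$. Let $Y'$ be the part of $\Gamma_t(x',w)$ with some fixed index. Exchange $Y$ and $Y'$, changing only role, index and digit $n+t$.

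The earlier valuations do not change. Their base values, gates and classes are unaffected. Their claims use only the first $n$ digits of a packet's grade and ignore its role and index, so the terms are only permuted. The relay $r_{i,k}$ of a bidder $i<t$ uses only the first $n+i$ digits of the moved items. Her other relays vanish on them.

For bidder $t$, the items of $Y$ have weight $\gamma=\eta\,\omega(x_{\le n+t})$ in $r_{t,k}$. By~\eqref{eq:below} and~\eqref{eq:above}, all her other weights and base values on $Y\cup Y'$ are at most $\eta V(x')\le\gamma/K$. Let $\theta$ be the gate of the planted relay $r_{t,k}$. By $(*)$,
\[v'(X)-v(X)\ge\gamma|Y|\,\big(\theta(X)(X[Y']-X[Y])-C/K\big).\]
Since $\one\{k\in\bar W_t\}\le\theta(X_t)\le1$, Lemma~\ref{lem:swap} yields
\[\E\big[\one\{k\in\bar W_t\}X_t[Y']\big]\le\E[X_t[Y]]+C/K .\]

Average this over the index, over $x$, and over $w$ drawn from $\mu$ conditioned on $z_k=\mathrm{id}$. The excluded grades and labels have mass at most $1/D+n\varepsilon$. Let $Z_k$ be the set of all common items with $z_k=\mathrm{id}$. Let $y_{t,k}$ be the mean of $f$ conditioned on $z_k=\mathrm{id}$. We get
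\[\E\big[\one\{k\in\bar W_t\}\,y_{t,k}\big]\le\E[X_t[Z_k]]+O(n^{-2}).\]
If $k\notin U_t$, then $y_{t,k}\ge y_t-2\varepsilon$. The set $Z_k$ is the same for all $t$, so $\sum_tX_t[Z_k]\le B$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Competitive Ratio}
In a calm segment we have $F_t=W_t\setminus\bar U_t\subseteq\bar W_t\setminus U_t$. Summing Lemma~\ref{lem:relay} over $k$ therefore gives
\[\sum_t\E\big[\hat y_t|F_t|\big]\le n\,(B+O(1/n)).\]
Together with Lemma~\ref{lem:sales},
\begin{equation}\label{eq:final}
\sum_t\E[\hat y_t]\le\big(B+O(1/n)\big)\Big(\frac1\lambda+2(\lambda+\varepsilon)n\Big)\le B\big(\sqrt{8n}+O(1)\big).
\end{equation}
This holds for every segment and all of its names, so we may remove the conditioning.

It remains to count the segments that are not calm. Fix a bidder $t$ and an outcome. If a block contains a segment with $U_t^q\not\subseteq\bar U_t^q$, then $\bar U_t$ grows after that block. This happens for at most $n$ blocks. In the same way, each block contains at most $n$ segments with $W_t^q\not\subseteq\bar W_t^q$. So at most $2n\rho$ of the $\rho^2$ segments are not calm, which is a fraction of $1/n$. By~\eqref{eq:share} and~\eqref{eq:final},
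\[\sum_t\E[v_t(X_t)]\le2+1+\frac1{\rho^2}\sum_q\sum_t\E[\hat y_t^q]\le B\big(\sqrt{8n}+O(1)\big).\]
This proves Theorem~\ref{thm:lower}. With Lemma~\ref{lem:upper}, Theorem~\ref{thm:main} follows. \qed

\section{Discussion and Outlook}
The two halves of Theorem~\ref{thm:main} describe the same trade-off. For $B\le\sqrt n$, the mechanism uses samples of size about $\sqrt n$ and lets each of them support about $B$ buyers. Lemma~\ref{lem:sales} says that much smaller fresh samples cause too many sales. Lemma~\ref{lem:relay} says that a sample cannot support many more buyers. For matchings, the Independency Lemma of~\cite{Rei19} removes the second constraint. For XOS valuations, no weaker substitute for that lemma can lead to a truthful constant ratio.

\paragraph{Submodular Valuations}
Our gates let items of one segment raise the marginal values of items in another. Submodular valuations do not allow this, so our lower bound does not cover that subclass.

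\paragraph{The Number of Items}
Conditions~\eqref{eq:P1}--\eqref{eq:P3} make the number of items grow at least exponentially from one segment to the preceding one. Our result shows that the optimal ratio is unbounded as a function of $m$. It does not approach the upper bound $O(\log\log m)$ of~\cite{RS26}.

\paragraph{Weaker Incentives}
We applied truthfulness to a fixed arrival order, which is the guarantee given by the mechanisms of~\cite{Rei19,RS26}. Our proof does not address mechanisms that are truthful only on average over the order.

\section{Conclusion}
For $n$ XOS bidders in random order and arbitrarily many items with $B\le n$ copies each, the optimal truthful competitive ratio is $\Theta(1+\sqrt n/B)$. Deterministic VCG prices computed from disposable samples attain it, and lotteries improve it by at most a constant factor. With one copy per item, algorithms remain $e$-competitive, so truthfulness alone costs a factor of order $\sqrt n$.

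\end{document}
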